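\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Price}{\operatorname{Price}}
\newcommand{\OR}{\operatorname{OR}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pos}{\operatorname{Pos}}
\newcommand{\Neg}{\operatorname{Neg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\title{Reducing SAT to Max2XOR with Asymptotically Optimal Weight\\ and Few Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ans\'otegui and Levy translate a clause of length $k$ into Max2XOR by an $(\alpha,\beta)$-gadget with $\alpha=k-1$, $\beta=3(k-1)/2$ and $k-2$ auxiliary variables. For large $k$, we improve the three quantities at once. We give a strict gadget with $\alpha=(1/2+o(1))k$, $\beta=(1+o(1))k$ and $\sqrt{k}\log^{O(1)}k$ auxiliary variables. It is built in randomized polynomial time, and a deterministic version uses $k^{1/2+o(1)}$ auxiliary variables. Both leading constants are optimal, and every gadget of linear weight needs $\Omega(\sqrt{k}/\log k)$ auxiliary variables. More generally, with $m$ auxiliary variables, where $\lceil\log k\rceil\le m\le k$, the least possible weight is $k+k^2/m^2$ up to polylogarithmic factors. We also prove that the least value of $\beta-\alpha$ over all gadgets is exactly $(k-1)/2$, for every $k\ge2$.
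\end{abstract}

\section{Introduction}

A Max2XOR problem consists of weighted equations of the form $x=c$ or $x\oplus y=c$, and asks for the largest weight that an assignment can satisfy. Such problems can simulate disjunctions. For instance, give weight $1/2$ to each of $x=1$, $y=1$ and $x\oplus y=1$. The satisfied weight is then the truth value of $x\vee y$. Longer clauses require auxiliary variables. A strict $(\alpha,\beta)$-gadget replaces a clause by equations of total weight $\beta$, in such a way that the best choice of the auxiliary variables satisfies weight $\alpha$ if the clause is true, and $\alpha-1$ if it is false. The value $\alpha$ governs the loss in approximation ratio~\cite{TSSW}. The difference $\beta-\alpha$ is the extra cost per clause that a refutation has to derive~\cite{AL22}. The number $m$ of auxiliary variables measures the growth of the search space.

For clauses of length $k$, the main theorem of Ans\'otegui and Levy~\cite{AL22} gives a strict $(k-1,\,3(k-1)/2)$-gadget with $m=k-2$. Their later work on quantum annealers~\cite{AL24} retains this gadget and adds a dense one with about $\log k$ auxiliary variables. Logarithmically many variables were already known to suffice from the work of Boros, Crama and Rodr\'iguez-Heck on quadratization~\cite{BCR}. We know of no published gadget for long clauses with $\alpha<k-1$, or with linear weight and $m=o(k)$.

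In this paper we obtain both properties in one gadget, and we show that little room remains. The following table summarizes the results, for large $k$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
 & $\alpha$ & $\beta$ & $\beta-\alpha$ & $m$\\ \hline
Gadget of~\cite{AL22} & $k-1$ & $3(k-1)/2$ & $(k-1)/2$ & $k-2$\\
Theorem~\ref{thm:main} & $k/2+o(k)$ & $k+o(k)$ & $k/2+o(k)$ & $\sqrt k\log^{O(1)}k$\\
Lower bounds & $(k-1)/2$ & $k-1$ & $(k-1)/2$ & $\Omega(\sqrt k/\log k)$ if $\beta=O(k)$
\end{tabular}
\end{center}
The improvement is asymptotic, and the hidden constants are large. It concerns weights and variables: the new gadget may have $O(k^2)$ equations, most of them very light, whereas that of~\cite{AL22} has $3(k-1)$.

The idea is to let the auxiliary variables hold a short certificate that the clause is true. When many literals are true, a counter of small weight is enough. When few are true, the certificate isolates one of them by hashing. The expensive step is to read the hash bucket that the certificate names. In Section~\ref{sec:blocks}, we show how to do this with weight $(1+o(1))k$. In Section~\ref{sec:translation}, we assemble the gadget. In Section~\ref{sec:lower}, we prove the lower bounds and deduce the trade-off between weight and auxiliary variables.

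\section{Preliminaries}

Variables take values in $\{0,1\}$ and logarithms are in base two. Throughout, $k\ge2$ and $\ell=\lceil\log k\rceil+1$, so that $2k\le 2^\ell<4k$. We write $|x|=x_1+\dots+x_k$ and $\OR(x)=x_1\vee\dots\vee x_k$. We only treat this clause, since negating a variable just changes the right-hand sides of the equations that contain it. Weights are positive rationals, and every equation contains one or two variables. The \emph{value} of an assignment is the weight that it satisfies, and its \emph{cost} is the weight that it falsifies.

\begin{definition}[\cite{TSSW,AL22}]
An \emph{$(\alpha,\beta)$-gadget from MaxE$k$SAT to Max2XOR} is a Max2XOR problem of total weight $\beta$, over $x_1,\dots,x_k$ and some auxiliary variables, such that the largest value of an extension of $x$ is $\alpha$ for every $x\neq0$, and at most $\alpha-1$ for $x=0$. It is \emph{strict} if the latter value equals $\alpha-1$.
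\end{definition}

A uniformly random assignment has expected value $\beta/2$. Hence every gadget satisfies
\begin{equation}\label{eq:half}
\beta\le2\alpha,\qquad\text{or equivalently}\qquad \beta-\alpha\le\alpha .
\end{equation}

It is convenient to work with polynomials. As a function of Boolean variables, a polynomial has a unique expansion $p=\sum_S\hat p(S)\chi_S$, where $\chi_S=\prod_{v\in S}(1-2v)$. We define its \emph{norm} and its \emph{price} by
\[
\|p\|=\sum_S|\hat p(S)|,\qquad\qquad \Price(p)=\sum_{S\neq\emptyset}|\hat p(S)|-\hat p(\emptyset).
\]
Both are subadditive and positively homogeneous. Moreover, $\Price(p)\le\|p\|$, $|p|\le\|p\|$ pointwise, $\|pp'\|\le\|p\|\,\|p'\|$, and $\|v\|=\|1-v\|=1$ for a variable $v$.

\begin{definition}
A \emph{representation} of a function $F(u)$ of Boolean variables is a rational polynomial $p(u,a)$ of degree at most two such that $F(u)=\max_a p(u,a)$ for all $u$. The Boolean variables $a$ are its auxiliary variables.
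\end{definition}

\begin{lemma}\label{lem:togadget}
A representation $p$ of $\OR$ yields a strict gadget with the same auxiliary variables and with $\alpha=\Price(p)+1$.
\end{lemma}

\begin{proof}
For each $S\ne\emptyset$ with $\hat p(S)\ne0$, take an equation of weight $2|\hat p(S)|$. It is $\bigoplus_{v\in S}v=0$ if $\hat p(S)>0$, and $\bigoplus_{v\in S}v=1$ otherwise. This equation contributes $|\hat p(S)|+\hat p(S)\chi_S$ to the value. Thus the value of an assignment $(x,a)$ is $\Price(p)+p(x,a)$.
\end{proof}

Representations with disjoint auxiliary variables can be combined linearly with positive coefficients. We can also maximize a function over some of its arguments, by declaring them auxiliary, and this does not change the price. A third operation is substitution. Our circuits consist of binary NAND gates, and their outputs are distinct gates.

\begin{lemma}\label{lem:subst}
Let $p$ represent $F(u,c)$, and assume that $|F(u,c)-F(u,c')|\le W$ for all $u,c,c'$, where $W$ is rational. If $\mathcal C$ is a circuit with $s$ gates, then $F(u,\mathcal C(u))$ has a representation with price at most $\Price(p)+8Ws$ and $s$ additional auxiliary variables.
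\end{lemma}

\begin{proof}
Introduce a variable for each gate. For a gate $o$ with inputs $v,v'$, use Rosenberg's penalty~\cite{Ros}, $vv'-2(v+v')(1-o)+3(1-o)$. It has norm at most $8$, it is $0$ if the gate is correct, and it is at least $1$ otherwise. Identify $c$ with the output gates, and subtract from $p$ the sum of the penalties multiplied by $W$. An incorrect evaluation of the circuit loses at least $W$ in penalties and gains at most $W$ in $F$. Hence the correct evaluation attains the maximum.
\end{proof}

\section{Some Auxiliary Gadgets}\label{sec:blocks}

We begin with a counter. Squares of this kind are standard in quadratization~\cite{BCR}. The point here is that a higher threshold allows a lower price.

\begin{lemma}\label{lem:counter}
For an integer $1\le w\le k$ and a Boolean variable $\mu$, the function
\[
D_w(x,\mu)=\mu\,\bigl(1-\max\{0,\,w-|x|\}^2/w^2\bigr)
\]
has a representation with price at most $17k^2/w^2$ and at most $\ell$ auxiliary variables.
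\end{lemma}

\begin{proof}
Take $\mu-(|x|-\mu w-v)^2/w^2$, where $v$ is a nonnegative integer written with $\lceil\log(k+1)\rceil$ auxiliary bits. Since $\|v\|\le2k$, the norm is at most $1+(4k)^2/w^2$.
\end{proof}

The second block is Huber's smoothed absolute value~\cite{Hub}. For $\lambda>0$, let
\[
\psi_\lambda(v)=\max_{a\in[-1,1]}\Bigl(av-\frac{\lambda a^2}{2}\Bigr)=
\begin{cases}v^2/(2\lambda)&\text{if }|v|\le\lambda,\\ |v|-\lambda/2&\text{otherwise.}\end{cases}
\]
Its derivative is bounded by $1$ in absolute value and is $(1/\lambda)$-Lipschitz.

\begin{lemma}\label{lem:huber}
Let $\lambda\ge1$ be a power of two, and let $v$ be an integer-valued polynomial of degree one. Then $\psi_\lambda(v)$ has a representation with price at most $\|v\|+\lambda/2$ and $\log\lambda+2$ auxiliary variables.
\end{lemma}

\begin{proof}
Let $a=(\pm1\pm1\pm2\pm4\pm\dots\pm\lambda)/(2\lambda)$, with one auxiliary variable for each sign. Then $\|a\|=1$, and $a$ ranges over the multiples of $1/\lambda$ in $[-1,1]$. These include the maximizer, which is $v/\lambda$ or $\pm1$. So $av-\lambda a^2/2$ is a representation.
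\end{proof}

The rest of this section builds a selector. Given disjoint buckets of variables and the name of one bucket, it returns the number of true variables in that bucket. We will express this number as an average over the words of a code, namely the Reed--Solomon code concatenated with the Hadamard code. List decoding of such codes is well studied~\cite{GS}, and we only need an elementary version of it.

Let $t\ge2$ and $h\ge2t$ be powers of two, and let $q=h^t$. In what follows, $f$ ranges over the $q^t$ polynomials of degree less than $t$ over $\F_q$, and $\E_f$ is the uniform average. Call a real vector $z$ indexed by $\F_q^2$ \emph{proper} if $z_{(a,0)}=0$ for all $a$. With $\Tr:\F_q\to\F_2$ the trace, put
\[
\sigma_f(a,b)=(-1)^{\Tr(bf(a))},\qquad\qquad u_f(z)=\sum_{c\in\F_q^2}\sigma_f(c)\,z_c .
\]

\begin{lemma}\label{lem:code}
Let $z$ be proper. We have:
\begin{enumerate}
\item $\E_f[\sigma_f(c)u_f(z)]=z_c$ for every $c\in\F_q^2$, and $\E_f[u_f(z)^2]=\sum_c z_c^2$.
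\item If the entries of $z$ lie in $\{0,\dots,B\}$, where $1\le B\le2^q$, then at most $L=(8t)^tq^4$ polynomials $f$ satisfy $|u_f(z)|>q^2B/h$. They can be listed in time $O_t(q^{O(1)})$, with an exponent independent of $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, let $(a,b)\ne(a',b')$ and $b'\neq0$. Then $bf(a)+b'f(a')$ is uniform in $\F_q$, because the values of $f$ are uniform and pairwise independent. Hence $\E_f[\sigma_f(a,b)\sigma_f(a',b')]=0$, and both identities follow by expanding $u_f$.

For the second statement, put $\tilde z(a,v)=\sum_b z_{(a,b)}(-1)^{\Tr(bv)}$. Then $u_f(z)=\sum_a\tilde z(a,f(a))$ and $|\tilde z(a,v)|\le qB$. Call a point $(a,v)$ \emph{large} if $|\tilde z(a,v)|>qB/(2h)$. By Parseval's identity, $\sum_v\tilde z(a,v)^2\le q^2B^2$. So there are at most $4h^2$ large points for each $a$.

The points that are not large contribute at most $q^2B/(2h)$ to $|u_f(z)|$. Hence, if $|u_f(z)|>q^2B/h$, the graph of $f$ contains more than $q/(2h)$ large points. Split the abscissas into $q/(2th)$ blocks of size $2th$. In some block, the graph of $f$ contains at least $t$ large points, and these determine $f$. A block has at most $8th^3$ large points. Interpolating through each $t$ of them with distinct abscissas, in every block, gives at most $q(8th^3)^t=L$ candidates. We test each candidate and discard repetitions.
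\end{proof}

Notice that, for large $t$, the running time is far smaller than the number $q^t$ of codewords. The next proof relies on this.

\begin{lemma}\label{lem:selector}
There is a constant $t$ for which the following holds. Let $h$ and $q$ be as above, and let $B\geq1$ be an integer with $\log(2B)\le h$. Let $T_c$, for $c\in\F_q^2$, be disjoint sets of at most $B$ variables each and $n$ variables in total, with $T_{(a,0)}=\emptyset$. Put $z_c(x)=\sum_{x_i\in T_c}x_i$. Then the function $(x,c)\mapsto z_c(x)$, with $c$ written in binary, has a representation with $h^{O(1)}$ auxiliary variables and price at most
\[
\frac n2+O\Bigl(\frac{q^2B\log^2h}{h}\Bigr).
\]
\end{lemma}

\begin{proof}
The constant $t$ is fixed at the end. Hidden constant factors may depend on it. Increasing $B$ by a factor less than two, we may assume that $B+1$ is a power of two, and we still have $B\le2^h$. Let $\lambda$ be the least power of two with $\lambda\ge q^2B/h$. Define
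\begin{align*}
N(z,c)&=\E_f\bigl[\psi_\lambda(u_f(z)+2\lambda\sigma_f(c))\bigr]-3\lambda/2,\\
\varphi_s(u)&=\psi_\lambda(u+2\lambda s)-su-3\lambda/2\qquad\text{for } s=\pm1,\\
\Phi(z,c)&=\E_f\bigl[\varphi_{\sigma_f(c)}(u_f(z))\bigr].
\end{align*}
By Lemma~\ref{lem:code}(1), every proper $z$ satisfies $z_c=N(z,c)-\Phi(z,c)$. We represent $N(z(x),c)$ and $-\Phi(z(x),c)$ separately and add the results.

\smallskip\noindent\emph{The term $N$.}
For each $f$, apply Lemma~\ref{lem:huber} to $u_f(z(x))+2\lambda s$, where the sign $s$ is given by one variable. A circuit with $O(\log^2h)$ gates computes $\sigma_f(c)$ from $c$. Substitute it for $s$ by Lemma~\ref{lem:subst}, with $W=4\lambda$. Writing $\tau_c=|T_c|$, we have
\[
\|u_f(z(x))\|=n/2+|u_f(\tau)|/2,
\]
and $\E_f|u_f(\tau)|\le qB$ by Lemma~\ref{lem:code}(1) and the Cauchy--Schwarz inequality. Averaging over $f$ gives price at most $n/2+qB/2+O(\lambda\log^2h)$.

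\smallskip\noindent\emph{The term $-\Phi$.}
The derivative $\varphi_s'$ is $(1/\lambda)$-Lipschitz, so
\[
\varphi_s(u)\le\varphi_s(u')+\varphi_s'(u')(u-u')+(u-u')^2/(2\lambda).
\]
Take $s=\sigma_f(c)$, $u=u_f(z)$ and $u'=u_f(z')$, for proper $z$ and $z'$. Averaging over $f$ and using Lemma~\ref{lem:code}(1), we get
\begin{equation}\label{eq:tangent}
-\Phi(z,c)\ \ge\ \gamma_*+\sum_{e\in\F_q^2}\gamma_ez_e-\frac1{2\lambda}\sum_{e\in\F_q^2}(z_e-z'_e)^2,
\end{equation}
with equality when $z'=z$. The coefficients depend only on $z'$ and $c$:
\[
\gamma_*=\E_f\bigl[\varphi_s'(u')\,u'-\varphi_s(u')\bigr],\qquad\qquad
\gamma_e=-\E_f\bigl[\varphi_s'(u')\,\sigma_f(e)\bigr].
\]
Thus $-\Phi(z(x),c)$ is the maximum of the right-hand side of~\eqref{eq:tangent}, at $z=z(x)$, over all proper $z'$ with entries in $\{0,\dots,B\}$. We write these entries in binary.

Both $\varphi_s$ and $\varphi_s'$ vanish on $[-\lambda,\lambda]$. Hence only the at most $L$ polynomials that Lemma~\ref{lem:code}(2) lists for $z'$ contribute to the coefficients. Since $|\varphi_s'|\le2$ and $|\varphi_s(u')|\le2|u'|\le 2q^2B$, we obtain
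\[
|\gamma_*|\le4q^2BL/q^t,\qquad\qquad|\gamma_e|\le2L/q^t .
\]
The coefficients are integer multiples of $\theta=1/(2\lambda q^t)$. If $X$ is the bound just given for a coefficient, we encode that coefficient as $-X+\theta\sum_i2^ib_i$, with as few bits $b_i$ as are needed to reach $X$. This expression has norm at most $5X$. By Lemma~\ref{lem:code}(2), and the polynomial simulation of algorithms by circuits, all these bits are computed from $(z',c)$ by a circuit with $O(q^{\kappa})$ gates, where $\kappa$ does not depend on $t$.

Regard the bits $b_i$ first as free variables. The right-hand side of~\eqref{eq:tangent} is then a quadratic polynomial. Its part $\gamma_*+\sum_e\gamma_ez_e(x)$ has norm $O(Bq^{6-t})$. The remaining part does not contain these bits, and has norm at most $q^2(2B)^2/(2\lambda)\le2hB$. Now substitute the circuit by Lemma~\ref{lem:subst}, with $W=O(Bq^{6-t})$, and maximize over $z'$. This represents $-\Phi(z(x),c)$ with price at most $2hB+O(Bq^{\kappa+6-t})$.

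Fix a power of two $t\ge\kappa+6$. The last price is then $O(hB)=O(q^2B/h)$. Both representations have $h^{O(1)}$ auxiliary variables.
\end{proof}

When there are many buckets, we use one selector for each small group of them.

\begin{lemma}\label{lem:mux}
There is an integer constant $C_0$ for which the following holds. Let $\Lambda\ge\ell$ be an integer, and let $R$ be a power of two with $\Lambda^{C_0}\le R\le k$. Let $\pi:\{1,\dots,k\}\to\{0,\dots,R-1\}$ take each value at most $\Lambda k/R$ times. Then the function
\[
M_\pi(x,e,b)=e\sum_{i:\ \pi(i)=b}x_i ,
\]
where $e$ is a bit and $b$ is written in binary, has a representation with price at most $k/2+k/\Lambda$ and at most $R\Lambda^{C_0}$ auxiliary variables.
\end{lemma}

\begin{proof}
Let $B=\lfloor\Lambda k/R\rfloor$. Let $h$ be the least power of two with $h\ge C_1\Lambda^4$, for a large constant $C_1$, and let $q=h^t$. Then $\log(2B)\le\log\Lambda+\ell\le h$. If $C_0$ is large enough in terms of $C_1$, we also have $q^2\le R$.

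Divide the $R$ buckets $\pi^{-1}(b)$ into $2R/q^2$ groups of $q^2/2$ buckets, according to the leading bits of $b$. Inside a group, use the remaining bits to name the buckets by the pairs in $\F_q^2$ whose second component has first bit $1$. Give the other pairs an empty bucket, and apply Lemma~\ref{lem:selector} to each group.

For each group, a circuit with $O(\ell)$ gates computes the argument $c$ from $(e,b)$. It outputs the name of bucket $b$ if $e=1$ and this bucket belongs to the group, and $(0,0)$ otherwise. Substituting this circuit, with $W=B$, adds price $O(B\ell)=O(q^2B/h)$. The sum over the groups represents $M_\pi$, with price at most
\[
k/2+O(RB\log^2h/h)\le k/2+O(\Lambda k/\sqrt h).
\]
For large $C_1$, this is at most $k/2+k/\Lambda$. There are $Rh^{O(1)}$ auxiliary variables, which is at most $R\Lambda^{C_0}$ for large $C_0$.
\end{proof}

\section{From MaxSAT to Max2XOR}\label{sec:translation}

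The translation has two integer parameters, a threshold $1\le w\le k$ and an accuracy $g\ge\ell$. Assignments with at least $w$ true variables are recognized by the counter. For the others, we adapt two ideas from group testing. One is that tests given by an expander exclude all but a short list of items~\cite{Che,INR}. The other is that testing the nodes of a binary tree lets one find this list quickly~\cite{CN,PS}.

\subsection{Hashing the Variables}

Put $V=\{0,1\}^\ell$, $K=4w\ell$ and $\eta=1/(8g\ell)$.

\begin{definition}
An integer $\Lambda\ge g$ is \emph{admissible} if there is $1\le d\le\Lambda$ such that, for every power of two $R$ with $w\Lambda\le R\le k$, there are maps $\pi_1,\dots,\pi_d:V\to\{0,\dots,R-1\}$ with the following properties.
\begin{enumerate}
\item[(H1)] $\sum_{r=1}^d|\pi_r(X)|\ge(1-\eta)d|X|$, for every $X\subseteq V$ with $|X|\le K$.
\item[(H2)] Every $\pi_r$ takes each value at most $\Lambda k/R$ times.
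\item[(H3)] A circuit with at most $w\Lambda$ gates evaluates all the maps on any list of $K$ elements of $V$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:hash}
We have:
\begin{enumerate}
\item For an absolute integer constant $C_2$, the value $\Lambda=g^{C_2}$ is admissible. For each $R$, the maps and the circuit can be sampled in time polynomial in $k$, with failure probability at most $1/k^2$.
\item For $g=\ell$, some $\Lambda=2^{O(\sqrt\ell\log\ell)}$ is admissible, with maps and circuits that can be constructed deterministically in time polynomial in $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, let $d=3\ell/\eta$, and take $C_2$ so large that $\Lambda\ge d$ and $w\Lambda\ge6K/\eta$. Fix $R$. Then $d,K\le R\le k$. Identify $V$ with $\F_{2^\ell}$ and choose $d$ independent random polynomials of degree less than $K$. Let $\pi_r(v)$ be the first $\log R$ bits of the value of the $r$-th polynomial at $v$. The values of each $\pi_r$ are uniform and $K$-wise independent.

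Fix $X$ of size $n\le K$, and expose the $dn$ values $\pi_r(v)$, $v\in X$, one at a time. Each repeats an earlier value of the same map with conditional probability at most $K/R\le\eta/6$. If (H1) fails for $X$, there are at least $\eta dn=3\ell n$ repetitions. This has probability at most $\binom{dn}{3\ell n}(\eta/6)^{3\ell n}\le2^{-3\ell n}$. There are at most $2^{\ell n}$ sets of size $n$, so (H1) fails with probability at most $2\cdot4^{-\ell}$.

Next, let $B=2^{\ell+1}/R+4\ell\le12\ell k/R\le\Lambda k/R$. By counting subsets of size $4\ell$, a given map takes a given value at least $B$ times with probability at most
\[
\binom{2^\ell}{4\ell}R^{-4\ell}\Big/\binom{B}{4\ell}\le\Bigl(\frac{2^\ell}{R(B-4\ell)}\Bigr)^{4\ell}=2^{-4\ell}.
\]
Since $dR\le4^\ell$, (H2) fails with probability at most $4^{-\ell}$. In total, $3\cdot4^{-\ell}<1/k^2$.

Finally, fast multipoint evaluation computes a polynomial of degree less than $K$ at $K$ points with $K\log^{O(1)}K$ ring operations~\cite[Chapters 8--10]{vzGG}. This gives a circuit with $dK\ell^{O(1)}$ gates, so (H3) holds for large $C_2$.

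For the second statement, we use the following theorem of Guruswami, Umans and Vadhan~\cite[Theorem 3.3]{GUV}. Let $E$ be irreducible of degree $\ell$ over $\F_Q$, and let $H,n$ be positive integers. For $y\in\F_Q$ and a polynomial $f$ over $\F_Q$ of degree less than $\ell$, put
\[
\Gamma_y(f)=\bigl((f^{H^i}\bmod E)(y)\bigr)_{0\le i<n}\in\F_Q^n .
\]
Then every set $X$ of at most $H^n$ such polynomials satisfies
\[
\sum_y|\Gamma_y(X)|\ge\bigl(Q-(\ell-1)(H-1)n\bigr)|X|.
\]

Take $H=2^{\lceil\sqrt\ell\rceil}$ and $n=\lceil\log K/\log H\rceil=O(\sqrt\ell)$. Let $d=Q$ be the least power of two with $Q\ge\ell Hn/\eta$. Then $Q^n\le HK(2\ell n/\eta)^n\le w\,2^{O(\sqrt\ell\log\ell)}$, so we can choose $\Lambda$ of the stated size with $Q\le\Lambda$ and $Q^n\le w\Lambda$. Identify $V$ with the polynomials whose coefficients are $0$ or $1$. The maps $\Gamma_y$ satisfy (H1). As observed by Cheraghchi, they are $\F_2$-linear when $H$ and $Q$ are powers of two. Their rank is at most $n\log Q\le\log R\le\ell$. Hence we can replace each $\Gamma_y$ by a linear map onto $\F_2^{\log R}$ whose kernel is contained in that of $\Gamma_y$. This preserves (H1). Every value is now taken $2^\ell/R<4k/R$ times, which gives (H2). Direct evaluation uses $O(dK\ell^2)$ gates, which gives (H3) after enlarging $\Lambda$ within the stated bound. The field $\F_Q$ and the polynomial $E$ can be found in deterministic polynomial time~\cite{Sho}.
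\end{proof}

\subsection{A Translation by Certificates}

Let $\Lambda$ be admissible. Take maps $\pi_1,\dots,\pi_d$ with $R$ values, where $R$ is the least power of two with $R\geq w\Lambda$. Take also maps $\pi'_1,\dots,\pi'_d$ with $R'$ values, where the power of two $R'\in[R,k]$ is chosen later. Put $d'=\lceil(1-\frac1{2g})d\rceil$, so that $d/d'\le1+1/g\le2$.

View the nonzero elements of $V$ as the nodes of a complete binary tree, with root $1$ and with $2v$ and $2v+1$ as the children of $v$. There are at least $k$ leaves, and we index the variables $x_i$ by $k$ of them. We write $v\preceq i$ if $v$ is one of the $\ell$ nodes on the path from the root to the leaf $i$, both included.

\begin{definition}
A \emph{certificate} $\xi$ consists of a bit $\mu$, an element $j\in V$, a list $G$ of $K$ elements of $V$, and bits $y_{r,b}$ for $1\le r\le d$ and $0\le b<R$. The list may have repetitions, and we treat it as a set.
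\begin{itemize}
\item An element $v\in V$ is \emph{marked} if $y_{r,\pi_r(v)}=1$ for at least $d/2$ indices $r$.
\item The certificate is \emph{active} if $\mu=0$, the root is in $G$, and every child of a node of $G$ is in $G$ or is marked.
\item An index $r$ is \emph{isolating} if $\pi'_r(v)\neq\pi'_r(j)$ for all $v\in G\setminus\{j\}$.
\end{itemize}
If $\xi$ is active, set $e_r=1$ for the first $d'$ isolating indices, or for all of them if there are fewer. In all other cases, set $e_r=0$. Define
\[
\Pos(x,\xi)=\frac1{d'}\sum_{r=1}^dM_{\pi'_r}\bigl(x,e_r,\pi'_r(j)\bigr),\qquad
\Neg(x,\xi)=\frac{8\eta}{d}\sum_ix_i\sum_{v\preceq i}\sum_{r=1}^dy_{r,\pi_r(v)},
\]
\[
T(x,\xi)=D_w(x,\mu)+\Pos(x,\xi)-\Neg(x,\xi).
\]
\end{definition}

The term $\Pos$ rewards $x_j$. It also gives a small reward to the variables that share buckets with $x_j$, and the term $\Neg$ takes that reward back.

\begin{lemma}\label{lem:correct}
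For every $x$, we have $\max_\xi T(x,\xi)=\OR(x)$.
\end{lemma}

\begin{proof}
We first prove that $T(x,\xi)\le\OR(x)$. If $\xi$ is not active, then $\Pos=0$, and $T\le D_w\le\OR$. If $\xi$ is active, then $D_w=0$ and $T$ is a linear form in $x$. The coefficient of $x_j$, if there is such a variable, is at most $1$. It suffices to show that no other coefficient is positive.

Let $i\ne j$. If $i\in G$, then $x_i$ does not occur in $\Pos$, since only isolating indices are used. Assume that $i\notin G$. By (H1) for $X=\{i,j\}$, we have $\pi'_r(i)=\pi'_r(j)$ for at most $2\eta d$ indices. So the coefficient of $x_i$ in $\Pos$ is at most $2\eta d/d'\le4\eta$. The first node outside $G$ on the path from the root to $i$ is marked. So the coefficient of $x_i$ in $\Neg$ is at least $(8\eta/d)(d/2)=4\eta$.

We now prove that equality can be attained. If $x=0$ or $|x|\ge w$, take $\mu=1$ and all $y_{r,b}=0$. Otherwise, let $S=\{i:x_i=1\}$, and let $A$ be the set of nodes $v$ with $v\preceq i$ for some $i\in S$. Then $0<|A|\le\ell|S|$ and $2|A|\le K$. Take $\mu=0$, and set $y_{r,b}=1$ exactly when $b\notin\pi_r(A)$. This gives $D_w=0$ and $\Neg=0$.

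Let $G$ be the set of unmarked elements of $V$. It contains $A$, and we claim that $|G|<2|A|$. If not, choose $X$ with $A\subseteq X\subseteq G$ and $|X|=2|A|$. Each $v\in X\setminus A$ has $\pi_r(v)\notin\pi_r(A)$ for fewer than $d/2$ indices. Therefore
\[
\sum_r|\pi_r(X)|<d|A|+\tfrac d2|A|=\tfrac34d|X|,
\]
which contradicts (H1). Hence $G$ fits in a list of length $K$, and the certificate is active.

It remains to choose $j$. For each $r$, at most $2(|G|-|\pi'_r(G)|)$ elements of $G$ share their image under $\pi'_r$ with another element of $G$. By (H1), the sum of these numbers is at most
\[
2\eta d|G|\le4\eta\ell d|S|=d|S|/(2g).
\]
Thus some $j\in S$ has at most $d/(2g)$ indices that are not isolating, and so at least $d'$ that are. Since $S\subseteq G$, each of the $d'$ selected buckets contains exactly one true variable, namely $x_j$. Hence $\Pos=1$ and $T=1$.
\end{proof}

\begin{lemma}\label{lem:price}
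There is an absolute constant $C_3$ for which the following holds. If $\Lambda$ is admissible and $w\Lambda^{C_3}\le k$, then $\OR$ has a representation with at most $w\Lambda^{C_3}$ auxiliary variables and price at most $k/2+19k/g+17k^2/w^2$.
\end{lemma}

\begin{proof}
We first bound the size of a circuit that computes all $e_r$ and $\pi'_r(j)$ from $\xi$. It evaluates the maps $\pi_r$ on the at most $2K$ children of nodes of $G$, and the maps $\pi'_r$ on $G$ and on $j$. By (H3), this takes $O(w\Lambda)$ gates. For each child $v$, it must then decide whether $v\in G$ and fetch the $d$ bits $y_{r,\pi_r(v)}$. These are $O(w\Lambda^2)$ queries to tables with $O(w\Lambda^2)$ entries, and we answer them together. We sort entries and queries by key with Batcher's network~\cite{Bat}, placing entries first among equal keys. We then copy each entry along the run of records with its key, and sort back. This takes $w\Lambda^2\ell^{O(1)}$ gates. The remaining comparisons and counts take $dK\ell^{O(1)}$ gates. As $\ell\le\Lambda$, the whole circuit has $s\le w\Lambda^{C_4}$ gates, for an absolute integer constant $C_4$ that does not depend on $R'$.

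Let $R'$ be the least power of two with $R'\ge w\Lambda^{C_0+C_4+2}$. For large $C_3$, we have $R'\le k$. By (H2) and Lemma~\ref{lem:mux}, the function $\frac1{d'}\sum_rM_{\pi'_r}(x,e_r,b_r)$, with free arguments $e_r$ and $b_r$, has a representation with price at most
\[
(1+1/g)(k/2+k/\Lambda)\le k/2+2k/g .
\]
Its values lie in $[0,2\Lambda k/R']$. By Lemma~\ref{lem:subst}, substituting the circuit adds at most $16\Lambda ks/R'\le16k/g$ to the price. This represents $\Pos$. The function $-\Neg$ is already a quadratic polynomial, with norm at most $8\eta\ell k=k/g$. The function $D_w$ is represented by Lemma~\ref{lem:counter}.

Add the three representations and maximize over $\xi$. By Lemma~\ref{lem:correct}, the result represents $\OR$, and it has the stated price. Its auxiliary variables are the $O(w\Lambda^2)$ bits of $\xi$, the $s$ gates, at most $\ell$ bits of the counter, and at most $dR'\Lambda^{C_0}$ variables from Lemma~\ref{lem:mux}. Their number is at most $w\Lambda^{C_3}$ for large $C_3$.
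\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following statements hold.
\begin{enumerate}
\item For all integers $w\ge1$ and $g\ge\lceil\log k\rceil+1$ with $wg^C\le k$, there is a strict $(\alpha,\beta)$-gadget from MaxE$k$SAT to Max2XOR with at most $wg^C$ auxiliary variables and
\[
\alpha\le\frac k2+\frac{19k}{g}+\frac{18k^2}{w^2},\qquad\qquad\beta\le2\alpha .
\]
A randomized algorithm constructs it in time polynomial in $k$, with probability at least $1-1/k$.
\item In particular, for all sufficiently large $k$, there is a strict gadget with $\sqrt k\log^{O(1)}k$ auxiliary variables and
\[
\alpha\le k/2+O(k/\log k),\qquad\qquad\beta\le k+O(k/\log k).
\]
\item For all sufficiently large $k$, a strict gadget with these last bounds on $\alpha$ and $\beta$, and with $k^{1/2+o(1)}$ auxiliary variables, can be constructed deterministically in time polynomial in $k$.
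\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from Lemmas~\ref{lem:hash}(1), \ref{lem:price} and~\ref{lem:togadget}, and from~\eqref{eq:half}. Randomness is used only to choose the two families of maps, which fails with probability at most $2/k^2\le1/k$. All other polynomials and circuits have been described explicitly and have polynomial size. For the second statement, take $g=\ell$ and $w=\lceil\sqrt{k\ell}\rceil$. For the third, take the same $g$ and $w$ and use Lemma~\ref{lem:hash}(2), where $\Lambda=k^{o(1)}$.
\end{proof}

\section{On Lower Bounds for Gadgets}\label{sec:lower}

The results of this section hold for all gadgets, strict or not. We write $\delta=\beta-\alpha$. Every $x\neq0$ has minimum cost $\delta$ over its extensions, and every extension of $x=0$ has cost at least $\delta+1$.

\subsection{The Least Weight}

As in the method of Trevisan et al.~\cite{TSSW}, we describe each variable by its values in some optimal assignments. From these values we build a random extension of $x=0$ with small cost. Arguments of this general type have been used to limit gadgets for other predicates~\cite{HHMOW,Mar}.

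\begin{theorem}\label{thm:weight}
For every $k\ge2$, every $(\alpha,\beta)$-gadget from MaxE$k$SAT to Max2XOR satisfies
\[
\beta-\alpha\ge(k-1)/2,\qquad\alpha\ge(k-1)/2,\qquad\beta\ge k-1 .
\]
\end{theorem}

\begin{proof}
Add a variable $x_0$, and replace each unary equation $u=c$ by $u\oplus x_0=c$. For $x_0=0$ nothing changes, and now complementing all variables preserves the cost. Put $n=k+1$. For each $j\in\{0,\dots,k\}$, there is an assignment $I_j$ of cost $\delta$ in which $x_j$ is the only true variable among $x_0,\dots,x_k$. For $j\ge1$ this is immediate. For $j=0$, complement an optimal extension of $x_1=\dots=x_k=1$.

For a variable $u$, let $A_u=\{j:I_j(u)=1\}$. Replacing some auxiliary variables by their negations, we may assume that $|A_u|\le n/2$ for all $u$. Choose $j\in\{0,\dots,k\}$ and $\tau\in[0,1]$ uniformly and independently, and define an assignment $J$ by
\[
J(u)=1\iff j\in A_u\ \text{ and }\ \tau<\frac n{n-2}\Bigl(1-\frac1{|A_u|}\Bigr).
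\]
For $A_u\neq\emptyset$, the threshold lies in $[0,1]$ and increases with $|A_u|$. Since $|A_{x_i}|=1$, we have $J(x_i)=0$ for all $i$. So $J$ always has cost at least $\delta+1$.

Consider two variables $u,v$, with $a=|A_u|\le b=|A_v|$ and $p=|A_u\cap A_v|\le a$. They differ in $N=a+b-2p$ of the assignments $I_j$. If $a\ge1$, then
\[
(n-2)\Pr[J(u)\ne J(v)]=(a-1)+(b-1)-2p(1-1/a)=N-2+2p/a .
\]
If $a=0$, the left-hand side is $\max\{N-1,0\}$. In both cases it lies in $[N-2,N]$. Hence
\[
(n-2)\Pr[J(u)\ne J(v)]\le N,\qquad\qquad(n-2)\Pr[J(u)=J(v)]\le n-N .
\]
Thus, for any equation, $n-2$ times the probability that $J$ falsifies it is at most the number of assignments $I_j$ that falsify it. Summing with the weights gives $(n-2)(\delta+1)\le n\delta$, that is, $\delta\ge(k-1)/2$. By~\eqref{eq:half}, $\alpha\ge\delta$ and $\beta\ge2\delta$.
\end{proof}

The gadget of~\cite{AL22} attains the first bound. It is therefore exactly optimal for $\beta-\alpha$, the parameter that its authors proposed to minimize. The gadget of Theorem~\ref{thm:main}(2) attains all three bounds up to a factor $1+O(1/\log k)$.

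\subsection{Weight versus Auxiliary Variables}

With few auxiliary variables, two small disjoint sets of literals must act on them in nearly the same way. We show that this forces direct equations between the two sets.

\begin{theorem}\label{thm:aux}
For every $k\ge2$, every $(\alpha,\beta)$-gadget from MaxE$k$SAT to Max2XOR with $m$ auxiliary variables satisfies
\[
\beta-\alpha\ge\Bigl(\frac{k}{26(m+1)\log k}\Bigr)^2 .
\]
In particular, if $\beta-\alpha=O(k)$, then $m=\Omega(\sqrt k/\log k)$.
\end{theorem}

\begin{proof}
Let $s=\lceil12(m+1)\log k\rceil\le13(m+1)\log k$. We prove that $\delta\ge k^2/(4s^2)$. If $s>k$, this follows from Theorem~\ref{thm:weight}. If $\delta>k^2$, it is trivial. So assume that $s\le k$, hence $m<k$, and that $\delta\le k^2$.

Merge identical equations, and lower every weight larger than $\delta+1$ to $\delta+1$. An assignment whose cost changes has cost at least $\delta+1$ both before and after. Thus the minimum cost is still $\delta$ for $x\neq0$, and at least $\delta+1$ for $x=0$.

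Identify $x$ with the set $S$ of its true variables, and let $a_1,\dots,a_m$ be the auxiliary variables. The cost has the form
\[
\mathrm{Cost}(S,a)=\mathrm{Cost}(\emptyset,a)+L_0(S)+\sum_{u=1}^ma_uL_u(S)+P(S),
\]
where $L_u(S)=\sum_{i\in S}L_{ui}$ and $P(S)=\sum_{\{i,j\}\subseteq S}P_{ij}$. The bound on the weights gives $|L_{ui}|\le(k+m)(\delta+1)\le4k^3$. If $\omega_{ij}\ge0$ is the weight of $x_i\oplus x_j=1$, then $P_{ij}\le2\omega_{ij}$.

Fix a set $U$ of $s$ indices. Cut $[-4k^4,4k^4]$ into $16k^4(m+1)\le k^{10}$ intervals of length $1/(2m+2)$. Classify each $S\subseteq U$ by its size and by the intervals that contain $L_0(S),\dots,L_m(S)$. There are at most $(s+1)k^{10(m+1)}<2^s$ classes, so two distinct sets lie in the same class. Removing their intersection leaves disjoint nonempty sets $S,S'\subseteq U$ with
\[
\sum_{u=0}^m|L_u(S)-L_u(S')|\le1/2 .
\]
By symmetry, assume that $P(S')\le P(S)$. Choose $a$ with $\mathrm{Cost}(S,a)=\delta$. Then $\mathrm{Cost}(S',a)\le\delta+1/2$, and
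\begin{align*}
\sum_{i\in S,\ j\in S'}P_{ij}&=\mathrm{Cost}(S\cup S',a)+\mathrm{Cost}(\emptyset,a)-\mathrm{Cost}(S,a)-\mathrm{Cost}(S',a)\\
&\ge\delta+(\delta+1)-\delta-(\delta+1/2)=1/2 .
\end{align*}
Hence $\sum_{\{i,j\}\subseteq U}\omega_{ij}\ge1/4$ for every $U$. A given pair lies in at most a fraction $s^2/k^2$ of the sets $U$, so $\sum_{i<j}\omega_{ij}\ge k^2/(4s^2)$. Finally, $x_1=\dots=x_k=1$ falsifies all the equations $x_i\oplus x_j=1$, and it has an extension of cost $\delta$. Therefore $\delta\ge k^2/(4s^2)$.
\end{proof}

\begin{corollary}
Let $\lceil\log k\rceil\le m\le k$. Among the gadgets from MaxE$k$SAT to Max2XOR with at most $m$ auxiliary variables, the least value of each of $\alpha$, $\beta$ and $\beta-\alpha$ is
\[
\Omega\Bigl(k+\frac{k^2}{m^2\log^2k}\Bigr)\qquad\text{and}\qquad O\Bigl(k+\frac{k^2\log^{O(1)}k}{m^2}\Bigr).
\]
The same holds among strict gadgets.
\end{corollary}

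\begin{proof}
By~\eqref{eq:half}, $\beta-\alpha\le\alpha\le\beta\le2\alpha$. The lower bound follows from Theorems~\ref{thm:weight} and~\ref{thm:aux}. For the upper bound, if $m\ge\ell^C$, apply Theorem~\ref{thm:main}(1) with $g=\ell$ and $w=\lfloor m/\ell^C\rfloor$. If $m<\ell^C$, apply Lemma~\ref{lem:togadget} to $1-(|x|-1-v)^2$, where $v$ is a nonnegative integer with $\lceil\log k\rceil$ bits. This polynomial represents $\OR$ and has norm $O(k^2)$.
\end{proof}

\section{Conclusions}

For long clauses, a single gadget has asymptotically optimal $\alpha$, $\beta$ and $\beta-\alpha$, and uses the least number of auxiliary variables compatible with linear weight, up to a polylogarithmic factor. Compared with~\cite{AL22}, it asymptotically halves $\alpha$ and removes a third of the weight, while the number of auxiliary variables falls from $k-2$ to $\sqrt k\log^{O(1)}k$.

We have not determined the exact power of $\log k$ in the trade-off. We also do not know whether the exact value $\beta-\alpha=(k-1)/2$ is possible with $o(k)$ auxiliary variables. Finally, obtaining a gain for the clause lengths that occur in practice would require a selector with much smaller constants.

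\end{document}
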